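# Omnibus Weighted Concordance for Dependent Text Networks: Kendall's Tau between Two Views Determines the Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Cai, Zhou and Ma (2026) describe a text by two views of its word-co-occurrence graph: the normalized adjacency matrix and the off-diagonal part of its square. They detect changes through weighted concordance between the views. Because concordance depends only on pairwise differences, they pair it with a Gaussian-kernel test for general changes. We ask which changes concordance can miss when the two views come from one graph and all linear projections are allowed.

If neither concordance exponent is an odd integer, essentially no change is missed. For every vocabulary of at least three words, concordance determines any law that has a density. It also determines the law of the network of a sufficiently long finite text, whenever all token strings have positive probability. In both cases the competing law is arbitrary. In particular, Kendall's tau between projections of the two views is omnibus. For equal exponents the classification is exact: laws with densities are identified if and only if the exponent is not an odd integer.

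For Lipschitz densities, the concordance signal is bounded below by a power of the size of the change. No such bound holds for a Gaussian kernel with fixed bandwidth. As a consequence, concordance alone detects and localizes multiple distributional changes under temporal dependence.

*Keywords:* Graph spectra; Identifiability; Kendall's tau; Phase retrieval; Structural breaks; U-statistics.

## 1. Introduction

A concordance coefficient is usually chosen to monitor one feature of a distribution. Tests based on Kendall's tau, for example, are designed for changes in monotone association (Dehling et al., 2017). A translation leaves all pairwise differences unchanged, so no coefficient built from them can determine an unrestricted law.

Chen et al. (2026) bring such coefficients to text networks. Their weighted-concordance operator (WCO) multiplies signed powers of differences in two views, one recording direct co-occurrence and the other shared context. They state that no member of this family is omnibus, and they assign general detection to a Gaussian maximum mean discrepancy (MMD).

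Their two views, however, are far from unrestricted. The second is a quadratic function of the first. The first is nonnegative, and degree normalization fixes its largest eigenvalue at one. Neither view can be translated freely. It is therefore natural to ask what the WCO loses on the networks for which it was designed.

We answer this question with three results. First, for any fixed exponents that are not odd integers, the WCO over all projections determines every sufficiently rich law. Continuous laws and the discrete laws of finite texts are both covered. The covariance specification, which is the default in Chen et al. (2026), is among the exceptions. Second, identification has a polynomial stability bound, which the Gaussian MMD lacks. Third, a local WCO scan recovers multiple changes without assuming that they affect any particular measure of association.

The argument rests on the geometry of normalized graphs. Concordance reveals the joint law of the directions of the two view differences. These directions generically determine the direction of the chord joining two networks and the ray through its midpoint. We show that the largest eigenvalue is asymmetric enough for this information to single out many chords. On those chords, the product law can be read off.

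Section 2 discusses related work, and Section 3 defines the functional and the scans. Section 4 states the results, Section 5 concludes, and Section 6 contains the proofs.

## 2. Background

### 2.1 Concordance functionals and change-points

The MMD with a characteristic kernel separates all laws (Gretton et al., 2012). The guarantees for one-sample $U$-statistics are narrower. Dehling, Vogel and Wendler (2026) prove consistency of the associated scans when the $U$-functional changes or a mixed-sample quantity, the eccentricity, is nonzero. Chen et al. (2026) assume that the WCO changes. These results take a nonzero signal as a hypothesis.

Kim, Balakrishnan and Wasserman (2020) extend Kendall's tau to random vectors by averaging over projections. We use the same averaging. For unrestricted vectors, the resulting coefficient can vanish even under dependence.

### 2.2 Recovery from differences and the remaining gap

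Recovering a law from the difference of two independent draws is a phase retrieval problem. Averkov and Bianchi (2009) solve it, up to translation and reflection, for uniform laws on planar convex bodies. Closer to our setting, Jaming (2014) shows that the modulus of a free Schrödinger evolution determines its initial state up to a phase. This is phase retrieval on a paraboloid.

We borrow two ideas from this literature. A difference of squares reveals a midpoint, and a uniquely represented difference reveals a product of weights; for the latter, see also Jaming (2025, Section III). We also use the spectrum of the odd cosine transform, reviewed by Rubin (2014).

Those uniqueness theorems use the whole law of the difference. A WCO with fixed exponents retains only a weighted law of two directions, and Kendall's tau discards both lengths entirely. The new step is to recover the missing information from degree normalization.

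## 3. Methodology

### 3.1 The space of two-view text networks

Fix a vocabulary of $m\ge3$ words and put $p=m(m-1)/2$. Let $\mathbb H$ be the space of symmetric $m\times m$ matrices with zero diagonal. It has inner product $\langle A,B\rangle=\sum_{a<b}A_{ab}B_{ab}$, norm $|\cdot|$, and unit sphere $\mathbb S$. Matrix inequalities are entrywise. We write $\lambda(S)$ for the largest eigenvalue of $S$ and $\min S$ for its smallest off-diagonal entry.

Fix a finite co-occurrence span and nonnegative lag weights, not all zero. For distinct words $a,b$, let $W_{ab}$ be the total weight of the pairs of positions within the span that carry these words. Set $W_{aa}=0$ and $d_a=\sum_bW_{ab}$. The two views of Chen et al. (2026) are
$$
S=\bigl(W_{ab}/\sqrt{d_ad_b}\bigr)_{a,b}
\qquad\text{and}\qquad
F(S)=\operatorname{off}(S^2),
$$
where $0/0=0$ and $\operatorname{off}$ sets the diagonal to zero.

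If $W\ne0$, the nonisolated block of $S$ is similar to a stochastic matrix. Hence $S$ belongs to the compact set
$$
\mathcal N=\{S\in\mathbb H:S\ge0,\ \lambda(S)=1\}.
$$
By the Perron–Frobenius theorem, the dense subset $\mathcal N_+=\{S\in\mathcal N:\min S>0\}$ is a smooth hypersurface of dimension $p-1$. Its tangent space at $S$ is $\{U\in\mathbb H:v^\top Uv=0\}$, where $v$ is the positive unit eigenvector of $S$.

A *law* means a Borel probability measure on $\mathcal N\cup\{0\}$. Densities are taken with respect to surface measure on $\mathcal N_+$.

### 3.2 Weighted concordance over all projections

For $\beta\ge0$, let $\psi_\beta(z)=|z|^\beta\operatorname{sign}(z)$, with $\psi_\beta(0)=0$. Given $\beta,\gamma\ge0$, define
$$
\mathcal W(S,S')(A,B)=\psi_\beta(\langle A,S-S'\rangle)\,\psi_\gamma(\langle B,F(S)-F(S')\rangle).
$$
Let $\Theta_{\beta,\gamma}(P)=\mathbb E\,\mathcal W(S,S')$ for independent $S,S'\sim P$. The entries of the WCO matrix of Chen et al. (2026) are the values of this function at the rows $A,B$ of their projection maps. For $\beta=\gamma=0$, it is Kendall's tau between $\langle A,S\rangle$ and $\langle B,F(S)\rangle$.

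Let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on $\mathbb S\times\mathbb S$. The signal between two laws is
$$
\kappa(P,Q)=\|\Theta_{\beta,\gamma}(P)-\Theta_{\beta,\gamma}(Q)\|.
$$

### 3.3 Global and local scans

Given networks $S_1,\dots,S_n$, let $\widehat\Theta_{a:b}$ be the average of $\mathcal W(S_i,S_j)$ over $a\le i<j\le b$. For a fixed $\tau\in(0,1/2)$, the global scan is
$$
T_n=\max_{\tau n\le k\le(1-\tau)n}\sqrt n\,\frac kn\,\frac{n-k}n\,\bigl\|\widehat\Theta_{1:k}-\widehat\Theta_{k+1:n}\bigr\|.
$$
For multiple changes, we flag a window $\{k-b+1,\dots,k+b\}$, with $b\ge2$, if
$$
\sqrt b\,\bigl\|\widehat\Theta_{k-b+1:k}-\widehat\Theta_{k+1:k+b}\bigr\|>\log^2n.
$$
We select a shortest flagged window, discard all windows meeting it, and repeat. This follows the narrowest-over-threshold principle of Baranowski, Chen and Fryzlewicz (2019).

For Kendall's tau, these norms require no numerical integration. They follow from the classical identity
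$$
\mathbb E\{\operatorname{sign}\langle A,U\rangle\operatorname{sign}\langle A,U'\rangle\}=(2/\pi)\arcsin\langle U,U'\rangle,
$$
valid for $U,U'\in\mathbb S$ and uniform $A$.

## 4. Theoretical Properties

### 4.1 Assumptions

**Assumption 1 (Exponents).** Neither $\beta$ nor $\gamma$ is an odd integer.

**Assumption 2 (Richness).** The law $P$ satisfies at least one of the following conditions.

(a) It gives no mass to Borel sets of Hausdorff dimension at most $p-2$.

(b) Every point of $\mathcal N$ is within distance $\epsilon_m$ of its support.

The constant $\epsilon_m>0$ depends only on $m$ and is constructed in Section 6.4. Condition (a) holds for every law with a density, however small its support. Condition (b) is intended for finite texts.

**Proposition 1 (Finite texts).** There is an $N_0$, depending only on $m$ and the lag weights, with the following property. If, for some $N\ge N_0$, a random text gives positive probability to every string of $N$ vocabulary words, then its network law satisfies Assumption 2(b).

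For example, the proposition covers token Markov chains with positive initial and transition probabilities.

### 4.2 Directions of pairwise differences

Define the linear map $H_UM=\operatorname{off}(UM+MU)$ on $\mathbb H$. Its determinant $J(U)$ is a homogeneous polynomial of degree $p$. For a pair $(S,S')$ with midpoint $M=(S+S')/2$,
$$
F(S)-F(S')=H_{S-S'}M. \tag{1}
$$
When $F(S)\ne F(S')$, put
$$
\Pi(S,S')=\left(\frac{S-S'}{|S-S'|},\frac{F(S)-F(S')}{|F(S)-F(S')|}\right),
\qquad
\omega(S,S')=|S-S'|^\beta|F(S)-F(S')|^\gamma.
$$
Let $\mu$ be the image under $\Pi$ of the signed measure $\omega\,d(P\otimes P-Q\otimes Q)$.

Call a pair *regular* if $J(S-S')\ne0$. By (1), $\Pi$ is defined on regular pairs and maps them into the open set
$$
\mathcal O=\{(U,V)\in\mathbb S\times\mathbb S:J(U)\ne0,\ H_U^{-1}V\text{ has positive entry sum}\}.
$$
A *companion* of a regular pair is another pair with the same image under $\Pi$.

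**Lemma 1 (Inversion).** Under Assumption 1, the following statements hold.

(i) For every smooth $\varphi$ with compact support in $\mathcal O$,
$$
\left|\int\varphi\,d\mu\right|\le C\kappa(P,Q)\|\varphi\|_{(p+\beta+\gamma)},
$$
where $\|\cdot\|_{(s)}$ is the $L^2$ Sobolev norm of order $s$ and $C=C(m,\beta,\gamma)$.

(ii) Suppose that $\kappa(P,Q)=0$ and that $P=Q$ on a Borel set $\mathcal G$, possibly empty. Let $\mathcal B$ be a Borel set of regular pairs whose companions all lie in $\mathcal G\times\mathcal G$. Then $P\otimes P=Q\otimes Q$ on $\mathcal B$.

Companions are governed by a function of one variable,
$$
g_{M,U}(t)=\lambda(M+tU)-\lambda(M-tU).
$$
A *root* of $(M,U)$ is a number $t>0$ such that $M\pm tU\ge0$ and $g_{M,U}(t)=0$.

Consider a regular pair $(M+t_1U,M-t_1U)$ in $\mathcal N\times\mathcal N$, with $|U|=1$ and $t_1>0$. By (1), each companion has the form $\alpha(M+tU,M-tU)$ with $\alpha,t>0$. Distinct points of $\mathcal N$ are linearly independent, so neither member of the companion is zero. Both therefore have largest eigenvalue one. Thus **companions correspond exactly to roots $t\ne t_1$**.

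If $\lambda$ were a Euclidean norm, $g_{M,U}$ would vanish identically for every chord. The next lemma shows that normalized graphs behave differently at every interior point.

**Lemma 2 (Asymmetric directions).** For every $S_0\in\mathcal N_+$, there are a unit tangent vector $U_0$ and constants $\delta,t_0,c>0$ with the following properties. For $M,U\in\mathbb H$ with $|M-S_0|\le\delta$ and $|U-U_0|\le\delta$:

(i) $|J(U)|\ge c$;

(ii) $g_{M,U}(t)$ is smooth in $(M,U,t)$ and $|g_{M,U}'''(t)|\ge c$ for $|t|\le t_0$;

(iii) $(M,U)$ has at most one root, and any root is smaller than $t_0$.

Short chords near $S_0$ with direction near $U_0$ therefore have no companions. Finite texts also produce disconnected graphs, at which $\lambda$ need not be smooth. For these we use a one-sided substitute.

**Lemma 3 (Boundary partners).** There are $\eta>0$, finitely many Borel sets $\mathcal U_l$ with union $\mathcal N$, and nonempty open sets $\mathcal V_l\subset\{S\in\mathcal N:\min S>\eta\}$ with the following properties. Each $\mathcal U_l\cap\mathcal N_+$ is open, and each pair $(S,S')\in\mathcal U_l\times\mathcal V_l$ is regular. Moreover, with $D=S-S'$, the function
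$$
G(s)=\lambda(S+sD)-\lambda(S'-sD)
$$
is positive whenever $s>0$ and $S'-sD\ge0$. If $S\in\mathcal N_+$, then also $G'(0)>0$.

### 4.3 Identification

**Theorem 1 (Omnibus property).** Under Assumption 1, let $P$ and $Q$ be any laws with $\kappa(P,Q)=0$. Then the closed support of $P-Q$ has Hausdorff dimension at most $p-2$. If $P$ satisfies Assumption 2, then $Q=P$.

No condition is placed on $Q$. For $\beta=\gamma=0$, the theorem says that Kendall's tau between projections of the two views determines the entire network law. Neither assumption can simply be removed.

**Proposition 2 (Failures of identification).**

(i) If $\beta$ and $\gamma$ are both odd integers, there are distinct laws with positive smooth densities and $\kappa(P,Q)=0$.

(ii) If $m\ge4$, there are distinct atomless laws whose WCO vanishes for all exponents.

(iii) If $m\ge4$ and $\beta$ is an odd integer, there are distinct laws with support $\mathcal N$ and $\kappa(P,Q)=0$ for every $\gamma$.

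For $\beta=\gamma$, laws with densities are therefore identified **if and only if $\beta\notin\{1,3,5,\dots\}$**.

A fixed finite list of projections and exponents cannot separate all laws, since a simplex of large dimension has no continuous injection into a fixed Euclidean space. Randomization removes this obstacle for each given alternative.

**Corollary 1 (A single random coordinate).** If $P$ satisfies Assumption 2 and $Q\ne P$, then
$$
\Theta_{\beta,\gamma}(P)(A,B)\ne\Theta_{\beta,\gamma}(Q)(A,B)
$$
for Lebesgue-almost every $(A,B,\beta,\gamma)\in\mathbb H^2\times(0,\infty)^2$.

Thus the original statistic of Chen et al. (2026), with one random projection per view and random exponents, has nonzero signal almost surely. Passing from a separating family to one random member follows Bierens (1990) and Cuesta-Albertos, Fraiman and Ransford (2007).

### 4.4 Stability

**Theorem 2 (Polynomial stability).** Suppose that Assumption 1 holds. Fix a compact set $\mathcal C\subset\mathcal N_+$ with nonempty interior and a constant $L>0$. If $P,Q$ have densities whose difference $f_P-f_Q$ is $L$-Lipschitz, then
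$$
\kappa(P,Q)\ge c\,\Delta^{6p-2+4(\beta+\gamma)},
\qquad
\Delta=\max_{\mathcal C}|f_P-f_Q|,
$$
where $c>0$ depends only on $m,\beta,\gamma,\mathcal C,L$.

**Proposition 3 (Comparison with Gaussian MMD).** The class in Theorem 2 contains pairs $(P_k,Q)$ with $\Delta_k\asymp1/k$ and
$$
\operatorname{MMD}(P_k,Q)=O(k^{-j})\quad\text{for every }j.
$$
This holds for every fixed-bandwidth Gaussian kernel applied to either view or to their concatenation.

On these alternatives, the Kendall signal eventually exceeds every positive power of the Gaussian MMD. The comparison does not cover shrinking bandwidths or nonsmooth kernels.

### 4.5 Detection consistency and localization

**Assumption 3 (Temporal dependence).** There are $0=k_0<k_1<\dots<k_{K+1}=n$ such that $S_i\sim P_j$ for $k_j<i\le k_{j+1}$. The absolute-regularity coefficient between $(S_i)_{i\le k}$ and $(S_i)_{i\ge k+r}$ is at most $C_0e^{-c_0r}$, with $c_0>0$, uniformly in $n$ and $k$.

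The laws and the number of changes may depend on $n$. For $K\ge1$, let $\kappa_n=\min_j\kappa(P_{j-1},P_j)$.

**Theorem 3 (Detection and multiple-change recovery).** Under Assumption 3, the following statements hold.

(i) If $K=0$, then $\mathbb P(T_n>\log^2n)\to0$. If $K=1$, $\tau n\le k_1\le(1-\tau)n$, and $\sqrt n\,\kappa_n/\log^2n\to\infty$, then this probability tends to one.

(ii) Suppose that $\kappa_n>0$ and that every regime has length at least $4b_n$, where $b_n=\lceil4\kappa_n^{-2}\log^4n\rceil$. With probability tending to one, exactly $K$ windows are selected. Each has length at most $2b_n$, and the $j$th from the left contains $k_j$ and $k_j+1$.

The probabilistic argument is standard, and the new input is the control of $\kappa_n$. Under Assumption 1, take a fixed finite list of laws, with consecutive laws distinct and at least one of each consecutive pair rich. By Theorem 1, $\kappa_n$ is a positive constant. All sufficiently separated changes are then localized within $O(\log^4n)$ observations. Theorem 2 extends detection and recovery to density changes that shrink at a small polynomial rate.

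## 5. Conclusion

On two-view text networks, weighted concordance over all projections determines every rich law whenever neither exponent is an odd integer. For such laws, the blind spots of the procedure of Chen et al. (2026) come from its fixed projections and its choice $\beta=\gamma=1$. The use of pairwise differences causes none. This also affects interpretation: a rejection by the unreduced Kendall scan is evidence of a distributional change, and does not single out a linguistic mechanism.

Several questions remain. When exactly one exponent is an odd integer, we have not decided whether laws with densities are identified. The exponent in Theorem 2 is not claimed to be optimal, and $\epsilon_m$ and $N_0$ are obtained by compactness. The results are therefore statements for fixed vocabulary size. We make no claim about finite-sample power for large vocabularies.

## 6. Detailed Proof

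The constants $c,C>0$ may change from line to line. Open subsets of $\mathcal N$ are relatively open.

### 6.1 Proof of Lemma 1

By homogeneity,
$$
\{\Theta_{\beta,\gamma}(P)-\Theta_{\beta,\gamma}(Q)\}(A,B)=\int\psi_\beta(\langle A,U\rangle)\psi_\gamma(\langle B,V\rangle)\,d\mu(U,V). \tag{2}
$$
We use the Funk–Hecke formula for the odd cosine transform (see Rubin, 2014). The operator on $\mathbb S$ with kernel $\psi_\beta(\langle A,U\rangle)$ multiplies spherical harmonics of odd degree $j$ by $c_j(\beta)$, where
$$
c_1(\beta)>0,\qquad c_{j+2}(\beta)=\frac{\beta-j}{\beta+j+p}\,c_j(\beta).
$$
Under Assumption 1, no multiplier vanishes, and $|c_j(\beta)|\asymp j^{-\beta-p/2}$. The same holds for $\gamma$.

Let $Y,Y'$ be harmonics of odd degrees $j,k$. The inner product of (2) with $Y\otimes Y'$ equals $c_j(\beta)c_k(\gamma)\int Y\otimes Y'\,d\mu$. Any smooth $\Phi$ that is odd in each argument has a uniformly convergent expansion in such products. Since $|c_j(\beta)c_k(\gamma)|^{-1}\le C(j+k)^{p+\beta+\gamma}$, the Cauchy–Schwarz inequality gives
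$$
\left|\int\Phi\,d\mu\right|\le C\kappa(P,Q)\|\Phi\|_{(p+\beta+\gamma)}.
$$
Take
$$
\Phi(U,V)=\varphi(U,V)+\varphi(-U,-V)-\varphi(U,-V)-\varphi(-U,V).
$$
Midpoints are nonnegative. Hence, if $(U,V)$ is in the image of $\Pi$, neither $(U,-V)$ nor $(-U,V)$ lies in $\mathcal O$. Swapping $S$ and $S'$ shows that $\mu$ is invariant under $(U,V)\mapsto(-U,-V)$. Therefore $\int\Phi\,d\mu=2\int\varphi\,d\mu$, which proves (i).

If $\kappa(P,Q)=0$, then $\mu=0$ on $\mathcal O$. Let $\mathcal A\subset\mathcal B$ be compact. The set $\Pi^{-1}(\Pi(\mathcal A))\setminus\mathcal A$ consists of companions, so the two product measures agree on it. Thus
$$
\int_{\mathcal A}\omega\,d(P\otimes P-Q\otimes Q)=\mu(\Pi(\mathcal A))=0.
$$
Since $\omega>0$ on regular pairs, inner regularity proves (ii). ∎

### 6.2 Proof of Lemma 2

Let $v$ be the positive unit eigenvector of $S_0$.

*Step 1: $J$ does not vanish identically on the tangent space.* First take $U=\mathbf 1\mathbf 1^\top-I$. If $M$ has row sums $r_a$, then $(H_UM)_{ab}=r_a+r_b-2M_{ab}$. If this vanishes for all $a\ne b$, summing over $b\ne a$ gives
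$$
(m-4)r_a+\sum_br_b=0.
$$
Summing over $a$ gives $\sum_br_b=0$. For $m\ne4$, it follows that all $r_a$ vanish and $M=0$.

For $m=4$, take $U=U_3\oplus0$, where $U_3$ is the preceding matrix for three words. Then $H_U$ acts as $H_{U_3}$ on the leading block and as $U_3$ on the last column. Both maps are invertible. Hence $J\not\equiv0$ for every $m\ge3$.

For a diagonal sign matrix $\Lambda$, the operators $H_{\Lambda U\Lambda}$ and $H_U$ are conjugate. If $J$ vanished on $\{v^\top Uv=0\}$, it would vanish on every hyperplane $\{(\Lambda v)^\top U(\Lambda v)=0\}$. Since $v>0$ and $m\ge3$, there are $2^{m-1}$ distinct such hyperplanes. This is impossible, because $2^{m-1}>p=\deg J$.

*Step 2: a sufficient identity.* Let $D\ne0$ be tangent and put $z(t)=\lambda(S_0+tD)$. Testing against $v$ gives $z(t)\ge1$, and $z(t)=1+O(t^2)$. Suppose that, whenever $S_0+tD\ge0$, the value $z=z(t)$ satisfies
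$$
(z-1)\{q_0(z)-tq_1(z)\}=t^2q_2(z). \tag{3}
$$
Here the $q_i$ are to be smooth on $[1,\infty)$, with $q_0(1)>0$, $q_2(1)>0$, and $q_1$ nowhere zero.

If $t$ were a root of $(S_0,D)$, subtracting (3) at $t$ and $-t$ would give $z=1$. Then (3) would give $q_2(1)=0$, a contradiction. Moreover,
$$
z(t)=1+\frac{q_2(1)}{q_0(1)}t^2+\frac{q_1(1)q_2(1)}{q_0(1)^2}t^3+O(t^4).
$$
So $(S_0,D)$ has no root, and $g'''_{S_0,D}(0)\ne0$.

*Step 3: the general construction.* Single out a word and write
$$
S_0=\begin{pmatrix}0&y^\top\\y&Z\end{pmatrix}.
$$
Irreducibility gives $\lambda(Z)<1$, and the Schur complement gives $y^\top(I-Z)^{-1}y=1$.

Suppose that the word can be chosen so that $y$ is not an eigenvector of $Z$. Then $y$ has nonzero projections $y_1,y_2$ on eigenspaces with distinct eigenvalues $\zeta_1,\zeta_2$. Set
$$
x=(1-\zeta_1)\frac{y_1}{y_1^\top y_1}-(1-\zeta_2)\frac{y_2}{y_2^\top y_2},
\qquad
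D=\begin{pmatrix}0&x^\top\\x&0\end{pmatrix}.
$$
For $z\ge1$,
$$
x^\top(zI-Z)^{-1}y=\frac{(\zeta_2-\zeta_1)(z-1)}{(z-\zeta_1)(z-\zeta_2)}.
$$
Since $v$ is proportional to $(1,(I-Z)^{-1}y)$, the case $z=1$ shows that $D$ is tangent. The eigenvalue equation $z=(y+tx)^\top(zI-Z)^{-1}(y+tx)$ is now (3), with
$$
\begin{aligned}
q_0(z)&=1+y^\top(zI-Z)^{-1}(I-Z)^{-1}y,\\
q_1(z)&=\frac{2(\zeta_2-\zeta_1)}{(z-\zeta_1)(z-\zeta_2)},\\
q_2(z)&=x^\top(zI-Z)^{-1}x.
\end{aligned}
$$

*Step 4: the exceptional network.* Suppose that no such word exists, and let $e_a$ be the standard basis vectors. Each plane spanned by $e_a$ and $S_0e_a$ is then invariant. It contains the spectral projection $v_av$ of $e_a$, so $e_a-v_av$ is an eigenvector.

These $m$ eigenvectors span $v^\perp$ and have pairwise inner products $-v_av_b\ne0$. They therefore share one eigenvalue $\zeta$, and $S_0=\zeta I+(1-\zeta)vv^\top$. The zero diagonal forces
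$$
S_0=(\mathbf 1\mathbf 1^\top-I)/(m-1).
$$
Let $R$ be the adjacency matrix of the star centered at word 1, and put $D=S_0-R/(v^\top Rv)$. This matrix is tangent. The plane spanned by $e_1$ and $\mathbf 1$ is invariant under $S_0$ and $R$. Whenever $S_0+tD\ge0$, averaging a nonnegative top eigenvector over permutations of the other words gives a top eigenvector in this plane.

In an orthonormal basis of the plane starting with $v$,
$$
S_0=\begin{pmatrix}1&0\\0&-1/(m-1)\end{pmatrix},
\qquad
D=\begin{pmatrix}0&b\\b&d\end{pmatrix}.
$$
The restriction of $R$ has trace zero, so $d=(m-2)/(m-1)\ne0$. Also $b\ne0$, because $v$ is not an eigenvector of $R$. The characteristic equation is (3), with $q_0(z)=z+1/(m-1)$, $q_1=d$, and $q_2=b^2$.

*Step 5: perturbation.* Normalize $D$ to unit length. Since $\lambda$ is smooth near $S_0$, statement (ii) holds near $(S_0,D)$ for some $t_0>0$. Every root satisfies $t|U|\le|M|$. If roots $t\ge t_0$ occurred arbitrarily near $(S_0,D)$, a subsequence would converge to a root of $(S_0,D)$, contrary to Step 2.

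Thus all nearby roots are smaller than $t_0$. Two roots would give the odd function $g_{M,U}$ five zeros in $[-t_0,t_0]$, contradicting (ii) by Rolle's theorem. Finally, Step 1 provides a unit tangent vector $U_0$ arbitrarily close to $D$ with $J(U_0)\ne0$. A small neighborhood of $(S_0,U_0)$ has all three properties. ∎

### 6.3 Proof of Lemma 3

Let $\mathcal E$ be the compact set of pairs $(S,v)$ in which $S\in\mathcal N$ and $v$ is a nonnegative unit vector with $Sv=v$. It projects onto $\mathcal N$. Fix $(S_0,v_0)\in\mathcal E$, and choose $a$ with $v_{0,a}^2\le1/3$. Write
$$
v_0=\frac{re_a+x}{\sqrt{1+r^2}},
$$
where $x$ is a nonnegative unit vector, $x_a=0$, and $0\le r\le1/\sqrt2$. The eigenvalue equation gives $e_a^\top S_0x=r$ and $x^\top S_0x=1-r^2$.

The weighted star $R=e_ax^\top+xe_a^\top$ belongs to $\mathcal N$. Its top eigenvalue is simple, with eigenvector $w=(e_a+x)/\sqrt2$. Direct calculation gives
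$$
v_0^\top(S_0-R)v_0=\frac{(1-r)^2}{1+r^2},
\qquad
w^\top(S_0-R)w=-\frac{(1-r)^2}{2}. \tag{4}
$$
The sum of these two numbers is positive.

Let $(S,v)\in\mathcal E$ be near $(S_0,v_0)$, and let $S'\in\mathcal N$ be near $R$. If $s\ge0$ and $S'-sD\ge0$, then
$$
s\le\frac{x^\top S'x}{x^\top(S-S')x}.
$$
This bound tends to zero as the neighborhoods shrink, since $x^\top Rx=0$ and $x^\top S_0x\ge1/2$. The unit top eigenvector $w_s$ of $S'-sD$ is therefore close to $w$, up to sign, uniformly over such $s$. By the Rayleigh principle,
$$
\lambda(S+sD)\ge1+s\,v^\top Dv,
\qquad
\lambda(S'-sD)\le1-s\,w_s^\top Dw_s.
$$
Together with (4), these give $G(s)\ge cs$. If $S\in\mathcal N_+$, both top eigenvalues are simple at $s=0$, and $G'(0)=v^\top Dv+w_0^\top Dw_0>0$.

It remains to arrange regularity. By the second identity in (4), $S_0-S'$ is transversal to $\mathcal N_+$ at every $S'\in\mathcal N_+$ near $R$. The positive multiples of these differences thus fill an open subset of $\mathbb H$. Since $J$ is homogeneous and nonzero, one such point $S_0'$ satisfies $J(S_0-S_0')\ne0$.

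Choose open neighborhoods of $(S_0,v_0)$ and $S_0'$ on which all these properties persist and $\min S'$ is bounded away from zero. Take a finite subcover of $\mathcal E$, let $\mathcal U_l$ be the projections of its members, and let $\mathcal V_l$ be the corresponding neighborhoods of $S_0'$. Each $\mathcal U_l$ is $\sigma$-compact, hence Borel. Its intersection with $\mathcal N_+$ is open, because $v$ is unique and continuous there. ∎

### 6.4 Proof of Theorem 1

Let $\sigma=P-Q$ have Jordan decomposition $\sigma^+-\sigma^-$.

*The dimension bound and condition (a).* Fix $S_0\in\mathcal N_+$, and take $U_0,\delta$ from Lemma 2. Let $\mathcal B$ consist of the pairs of distinct points of $\mathcal N$ at distance less than $\delta$ from $S_0$ whose unit difference is at distance less than $\delta$ from $U_0$. This is an open set of regular pairs without companions. By Lemma 1, $P\otimes P=Q\otimes Q$ on $\mathcal B$.

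On a positive Hahn set $\mathcal A$, we have $P=Q+\sigma^+$. Hence
$$
P\otimes P-Q\otimes Q\ge\sigma^+\otimes\sigma^+\quad\text{on }\mathcal A\times\mathcal A,
$$
and $(\sigma^+\otimes\sigma^+)(\mathcal B)=0$. Since $\mathcal B$ is open, it contains no pair of points from $\operatorname{supp}\sigma^+$.

Near $S_0$, the unit differences of points of this support thus stay away from $\pm U_0$. They are also nearly tangent at $S_0$. Project orthogonally onto the space of tangent vectors perpendicular to $U_0$, which has dimension $p-2$. On the support near $S_0$, this projection is injective with a Lipschitz inverse.

Countably many such neighborhoods cover $\mathcal N_+$. The remainder $\mathcal N\setminus\mathcal N_+$ is the image of the boundary of a $(p-1)$-simplex under the Lipschitz map $S\mapsto S/\lambda(S)$. So $\operatorname{supp}\sigma^+$ has dimension at most $p-2$, and the same argument applies to $\sigma^-$.

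Under condition (a), the inequality $\sigma^+\le P$ now forces $\sigma^+=0$. Since $\sigma$ has total mass zero, $P=Q$.

*Construction of $\epsilon_m$.* Take $\eta,\mathcal U_l,\mathcal V_l$ from Lemma 3, and put
$$
\mathcal D=\{S\in\mathcal N:\min S\ge\eta\}.
$$
This set is compact. It is also connected. Indeed, a convex combination of its points has $\lambda\le1$, so rescaling the combination to $\mathcal N$ does not decrease its entries.

Each $S_0\in\mathcal D$ has an open neighborhood $\mathcal U'$ and a nonempty open partner set $\mathcal V'$ such that all pairs in $\mathcal U'\times\mathcal V'$ are regular and have no companions. To obtain $\mathcal V'$, move a short distance from $S_0$ along a curve in $\mathcal N_+$ with initial velocity $-U_0$, and apply Lemma 2.

Choose finitely many pairs $(\mathcal U_i',\mathcal V_i')$ such that the $\mathcal U_i'$ cover $\mathcal D$. Include one pair with $\mathcal V_i'\subset\mathcal D$, which is possible by starting from $S_0\in\mathcal V_1$. Choose $\epsilon_m$ so small that every nonempty set among $\mathcal V_l$, $\mathcal V_i'$, and $\mathcal U_i'\cap\mathcal U_j'$ contains a closed ball of $\mathcal N\cup\{0\}$ of radius $\epsilon_m$. Under condition (b), all these sets have positive $P$-mass.

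*Condition (b): equality near $\mathcal D$.* By Lemma 1,
$$
P(\mathcal A)P(\mathcal V_i')=Q(\mathcal A)Q(\mathcal V_i')
\quad\text{for Borel }\mathcal A\subset\mathcal U_i'.
$$
Thus $Q(\mathcal V_i')>0$, and $Q=a_iP$ on $\mathcal U_i'$ with $a_i=P(\mathcal V_i')/Q(\mathcal V_i')$. Overlapping sets have equal constants. By connectedness, all $a_i$ equal one number $a$. The pair with $\mathcal V_i'\subset\mathcal D$ gives $a=1/a$. Hence $P=Q$ on a neighborhood of $\mathcal D$.

*Condition (b): propagation to the boundary.* Suppose that $\sigma$ does not vanish on $\mathcal N$. Then
$$
\theta=\max\{\min S:S\in\mathcal N\cap\operatorname{supp}\sigma\}<\eta,
$$
and $P=Q$ on $\mathcal G=\{S\in\mathcal N:\min S>\theta\}$.

Let $(S,S')\in\mathcal U_l\times\mathcal V_l$ with $\min S<\eta$. Its companions have the form $\alpha(S+sD,S'-sD)$, where $s>-1/2$, $s\ne0$, and $G(s)=0$. Lemma 3 excludes $s>0$. Both matrices in parentheses are therefore convex combinations of $S$ and $S'$, so $\alpha\ge1$. Both members of a companion thus have smallest off-diagonal entry at least
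$$
\min S+|s|(\eta-\min S). \tag{5}
$$

We now find $\mathcal U\subset\mathcal U_l$ and $\mathcal V\subset\mathcal V_l$ with $|\sigma|(\mathcal U)>0$ and $P(\mathcal V)>0$, such that all companions of pairs in $\mathcal U\times\mathcal V$ lie in $\mathcal G\times\mathcal G$.

If $\theta=0$, choose $l$ so that $\mathcal U=\mathcal U_l\setminus\mathcal N_+$ has positive $|\sigma|$-mass, and take $\mathcal V=\mathcal V_l$. Then (5) is positive, as required.

If $\theta>0$, choose a point $S_0$ attaining the maximum, an index $l$ with $S_0\in\mathcal U_l$, and a point $S_0'\in\mathcal V_l\cap\operatorname{supp}P$. At this pair, $G'(0)>0$. By smoothness, there is $s_0>0$ such that $G'>0$ on $[-s_0,0]$ for all nearby pairs. Their companions therefore have $|s|>s_0$. So (5) exceeds $\theta$ on sufficiently small neighborhoods $\mathcal U$ of $S_0$ and $\mathcal V$ of $S_0'$.

In both cases, Lemma 1(ii) gives $P\otimes P=Q\otimes Q$ on $\mathcal U\times\mathcal V$. Since $\mathcal V\subset\mathcal G$, we have $P(\mathcal V)=Q(\mathcal V)>0$. It follows that $\sigma=0$ on $\mathcal U$, a contradiction. Thus $P=Q$ on $\mathcal N$, and the masses at zero agree as well. ∎

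### 6.5 Proofs of Propositions 1 and 2 and Corollary 1

*Proposition 1.* Let $S\in\mathcal N_+$ have positive unit eigenvector $v$. The weights $W_{ab}=v_aS_{ab}v_b$ have degrees $v_a^2$, so their normalized adjacency matrix is $S$.

Choose a lag $\ell$ with positive weight. Consider the string that alternates $\ell$ copies of $a$ with $\ell$ copies of $b$. It contributes only to the edge $ab$, at a positive asymptotic rate per token that is the same for all pairs. Concatenate one such string for each pair, with total length $N$ and individual lengths proportional to $W_{ab}$ up to rounding. The junctions contribute $O(1)$. The resulting co-occurrence matrix is $cNW+O(1)$, and its normalization tends to $S$.

Apply this construction to a finite $\epsilon_m/2$-net of $\mathcal N$ contained in $\mathcal N_+$. ∎

*Proposition 2.* In (i), the WCO depends only on moments of degree at most $\beta+2\gamma$. Perturb the uniform density by a small, nonzero, smooth, compactly supported function orthogonal to all polynomials of at most that degree.

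For (ii) and (iii), take $a,d\in(0,1)$, put $b=\sqrt{(1-a)(1-d)}$, and set
$$
Z=\begin{pmatrix}a&b\\b&d\end{pmatrix},
\qquad
S=\begin{pmatrix}0&Z\\Z&0\end{pmatrix}\oplus0\in\mathcal N.
$$
Then $F(S)$ depends only on $b(a+d)$. A level set of this function of $(a,d)$ contains an arc, along which $F$ is constant. Every law on the arc has zero WCO, which proves (ii).

If $\beta$ is an odd integer, then for each $S'$ the kernel, restricted to the arc, is a polynomial of degree at most $\beta$ in $S$. Choose a nonzero finitely supported signed measure $\nu$ on the arc that annihilates all such polynomials. Take a law $P$ with support $\mathcal N$ and $P\ge2c|\nu|$ for some $c>0$. Then $Q=P+c\nu$ has the same support and the same WCO. ∎

*Corollary 1.* For odd integers $j,k$, the difference $\Theta_{j,k}(P)-\Theta_{j,k}(Q)$ is a polynomial in $(A,B)$. Suppose that all these polynomials vanish. Odd polynomials approximate $\psi_2$ uniformly on compact intervals, so $\Theta_{2,2}(P)=\Theta_{2,2}(Q)$. This contradicts Theorem 1.

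Hence one of the polynomials is nonzero at almost every $(A,B)$. For each such $(A,B)$, the WCO difference is real analytic in $(\beta,\gamma)\in(0,\infty)^2$, because the projected differences are bounded. It is not identically zero, so its zero set is null. Fubini's theorem completes the proof. ∎

### 6.6 Proofs of Theorem 2 and Proposition 3

*Theorem 2.* We may assume that $(f_P-f_Q)(S_0)=\Delta>0$ for some $S_0\in\mathcal C$. The difference integrates to zero, so $\Delta\le L\operatorname{diam}\mathcal N$.

Take $U_0$ from Lemma 2. Tangent spaces vary continuously, so a finite cover of $\mathcal C$ makes the constants of that lemma, and the local derivative bounds for $g$, independent of $S_0$. Put
$$
V_0=H_{U_0}S_0/|H_{U_0}S_0|,\qquad \rho=c_1\Delta^2,
$$
with $c_1$ small. Choose a smooth $\varphi\ge0$ that equals one within distance $\rho/2$ of $(U_0,V_0)$ and vanishes beyond distance $\rho$. Its support lies in $\mathcal O$. Since $\mathbb S\times\mathbb S$ has dimension $2p-2$, rescaling a fixed bump function gives
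$$
\|\varphi\|_{(p+\beta+\gamma)}\le C\rho^{-1-\beta-\gamma}. \tag{6}
$$

We first locate the pairs $(S,S')$ whose image $(U,V)$ lies in the support of $\varphi$. Rescale the midpoint to a point $M\in\mathcal N$. By (1), $|M-S_0|\le C\rho$. Since $U_0$ is not parallel to $S_0$, neither member of the pair is zero. Thus the pair equals $\alpha(M+tU,M-tU)$ for a root $t<t_0$ of $(M,U)$.

The function $g_{M,U}$ is odd, so Taylor's formula gives
$$
0=g_{M,U}'(0)\,t+g_{M,U}'''(\xi)\,t^3/6
$$
for some $\xi\in(0,t)$. Tangency gives $g'_{S_0,U_0}(0)=0$, and hence $|g'_{M,U}(0)|\le C\rho$. Lemma 2(ii) now yields $t\le C\sqrt\rho$. Both members of the pair are therefore within $C\sqrt\rho$ of $S_0$. For small $c_1$, we have $f_P-f_Q\ge\Delta/2$ at both, and so
$$
f_P(S)f_P(S')-f_Q(S)f_Q(S')\ge\Delta^2/4. \tag{7}
$$

Next we exhibit enough pairs with $\varphi\circ\Pi=1$. Use orthogonal projection onto the tangent space at $S_0$ as a chart centered at $S_0$. Give $S'$ and $S$ coordinates $x$ and $x+y$, where
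$$
|x|\le c_2\rho,\qquad |y-c_2\rho U_0|\le c_2^2\rho^2.
$$
The normal component of $S-S'$ is at most $Cc_2\rho|y|$. Thus the unit difference is within $Cc_2\rho$ of $U_0$, and the midpoint is within $Cc_2\rho$ of $S_0$. For a small fixed $c_2$, these pairs have $\varphi\circ\Pi=1$. Their product surface measure is at least $c\rho^{3p-3}$, and (1) gives $\omega\ge c\rho^{\beta+\gamma}$ on them.

By (7), all other pairs contribute nonnegatively, so
$$
\int\varphi\,d\mu\ge c\Delta^2\rho^{3p-3+\beta+\gamma}.
$$
Lemma 1(i) and (6) give $\kappa(P,Q)\ge c\Delta^2\rho^{3p-2+2(\beta+\gamma)}$. Substituting $\rho=c_1\Delta^2$ proves the theorem. ∎

*Proposition 3.* Let $Q$ be uniform. In a chart inside $\mathcal C$, take a nonzero smooth function $\chi$ with compact support, and set
$$
d(P_k-Q)=c\,k^{-2}\,\partial_1\{\chi(x)\sin(kx_1)\}\,dx.
$$
For small $c$, each $P_k$ is a law, the density difference is $L$-Lipschitz, and $\Delta_k\asymp1/k$. The squared MMD is the integral of a fixed smooth kernel against $(P_k-Q)\otimes(P_k-Q)$. Repeated integration by parts in $x_1$ bounds it by every negative power of $k$. ∎

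### 6.7 Proof of Theorem 3

The kernel is bounded in the Hilbert space $L^2(\mathbb S\times\mathbb S)$. We use the inequality of Pinelis (1994): independent centered Hilbert-valued variables $\xi_1,\dots,\xi_N$ of norm at most $R$ satisfy
$$
\mathbb P\Bigl(\Bigl\|\sum_i\xi_i\Bigr\|\ge x\Bigr)\le2\exp\{-x^2/(2NR^2)\}.
$$

Take $r=\lceil C\log n\rceil$ so that the absolute-regularity coefficient at lag $r$ is at most $n^{-6}$. Fix an interval $I$ within a regime with law $P$, and a lag $j\ge r$. Each pair $(i,i+j)$ in $I$ has an endpoint at distance less than $r$ from an endpoint of fewer than $6r$ other such pairs. Greedy coloring splits these pairs into at most $6r$ classes, within which all time indices are $r$-separated.

The observations of one class have joint law within total variation $O(n^{-5})$ of a product law. For a class of $N$ pairs, the sum of $\mathcal W-\Theta_{\beta,\gamma}(P)$ therefore has norm at most $C\sqrt{N\log n}$, except with probability $O(n^{-5})$. There are at most $n^4$ nonempty classes over all intervals and lags, so these bounds hold simultaneously with probability $1-O(n^{-1})$.

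By the Cauchy–Schwarz inequality, each lag $j\ge r$ then contributes at most $C\sqrt{r|I|\log n}$. The smaller lags contribute at most $Cr|I|$ in total. Dividing by $\binom{|I|}2$ gives
$$
\|\widehat\Theta_I-\Theta_{\beta,\gamma}(P)\|\le\frac{C\log n}{\sqrt{|I|}} \tag{8}
$$
for every interval of at least two points within a regime.

If $K=0$, then (8) gives $T_n\le C\log n$. If $K=1$, evaluating the scan at $k_1$ gives $T_n\ge\tau(1-\tau)\sqrt n\,\kappa_n-C\log n$. This proves (i).

For (ii), take $n$ large. By (8), every flagged window contains $k_j$ and $k_j+1$ for some $j$. The window of length $2b_n$ centered at each change is flagged, because its statistic is at least $2\log^2n-C\log n$.

By the spacing condition, a flagged window of length at most $2b_n$ straddles exactly one change. Two such windows meet exactly when they straddle the same change. The procedure therefore selects one of them for each change before it considers any longer window. Every other flagged window meets a selected one and is discarded. ∎
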